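\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bs}{\beta^\star}
\newcommand{\bp}{\beta^\perp}
\newcommand{\gt}{\hat{x}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Optimal projections for low-dimensional recovery\\ and the worst-case cost of the orthogonal projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized projected gradient descent recovers the elements of a model set at the rate $\delta\beta$, where $\delta$ is a strong restricted isometry constant of the measurements and $\beta$ is the restricted Lipschitz constant of the chosen projection. Traonmilin, Aujol and Guennec asked which projection minimizes $\beta$, and whether the orthogonal projection is nearly optimal for arbitrary unions of subspaces. We determine its worst-case loss in real Euclidean spaces. For every closed model, its constant is at most $8/(3\sqrt3)$ times the optimal one, and this factor cannot be lowered, even for unions of lines. The sharp factor is $\sqrt2$ for finite unions of subspaces, and $(1+\sqrt5)/(2\sqrt2)$ when these subspaces meet pairwise only at the origin. For the last class, one explicit shrinkage of the orthogonal projection is optimal for all models. We also give optimal projections for $k$-sparse vectors and for matrices of rank at most $k$, at every fixed $k$. Finally, when the optimal constant is $1+\varepsilon$, the excess of the orthogonal projection can be of order $\varepsilon\log^2(1/\varepsilon)$ and no larger. We identify the leading constant as $\varepsilon\to0$.
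\end{abstract}

\section{Introduction}

Throughout, a \emph{model} is a closed set $\Sigma\subset\bR^N$ with at least two points. An unknown $\gt\in\Sigma$ is observed through
\begin{equation}
y=A\gt ,
\end{equation}
where $A$ is an $m\times N$ matrix. Sparse vectors, low-rank matrices and other unions of subspaces are the standard examples. In imaging, the set of fixed points of a learned denoiser plays the same role.

Many recovery algorithms alternate a gradient step on the data with a map into $\Sigma$. The default map sends a vector to a nearest point of $\Sigma$, but nothing forces this choice. Traonmilin, Aujol and Guennec \cite{TAG} proposed to optimize it. They showed that hard thresholding becomes optimal as the sparsity grows. They left open the optimal projection at a fixed sparsity and for general models, and they asked whether the near-optimality of the orthogonal projection extends to arbitrary unions of subspaces \cite[Sections 3.2 and 3.3]{TAG}. This article addresses the resulting question:

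\begin{center}
\emph{How much can be lost by using the orthogonal projection,\\ and which projection should replace it?}
\end{center}

\subsection{Generalized projections and linear rates}

A \emph{generalized projection} is any map $P:\bR^N\to\Sigma$. Together with a step size $\mu>0$, it defines generalized projected gradient descent (GPGD):
\begin{equation}\label{eq:gpgd}
x_{n+1}=P(x_n)-\mu A^T(AP(x_n)-y).
\end{equation}
The following two constants come from \cite{TAG}. The norm $\|\cdot\|$ is Euclidean.

\begin{definition}\label{def:constants}
The restricted Lipschitz constant $\beta_\Sigma(P)$ is the least $\beta$ such that
\[
\|P(z)-x\|\le\beta\|z-x\|\qquad\text{for all } z\in\bR^N,\ x\in\Sigma .
\]
It is $+\infty$ if there is no such $\beta$. The restricted isometry constant $\delta_\Sigma(B)$ of an $N\times N$ matrix $B$ is the least $\delta$ such that $\|(I-B)(x-x')\|\le\delta\|x-x'\|$ for all $x,x'\in\Sigma$.
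\end{definition}

The iterates satisfy
\begin{equation}\label{eq:error}
x_{n+1}-\gt=(I-\mu A^TA)(P(x_n)-\gt).
\end{equation}
Hence each step multiplies the error by at most $\delta_\Sigma(\mu A^TA)\,\beta_\Sigma(P)$ \cite[Theorem 2.1]{TAG}.

\subsection{Optimal and orthogonal projections}

We compare two numbers attached to a model. The first is the optimal constant
\[
\bs(\Sigma)=\inf_P\beta_\Sigma(P).
\]
The second is the constant of the orthogonal projection,
\[
\bp(\Sigma)=\sup\left\{\frac{\|p-x\|}{\|z-x\|}\ :\ x\in\Sigma,\ z\neq x,\ p\text{ is a nearest point to $z$ in }\Sigma\right\}.
\]
Both lie in $[1,2]$. The ratio $\bp/\bs$ is the factor by which the orthogonal projection degrades the guaranteed rate. It is also the factor by which it shrinks the admissible range of $\delta$.

\subsection{Contributions}

Our main result is the following table. Each supremum is taken over all ambient dimensions.

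\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Class of models & $\sup\bp/\bs$ & Theorem\\
\hline
Closed sets, or closed unions of subspaces & $8/(3\sqrt3)\approx1.540$ & \ref{th:general}\\
Finite unions of subspaces & $\sqrt2\approx1.414$ & \ref{th:finite}\\
Finite unions with trivial pairwise intersections & $(1+\sqrt5)/(2\sqrt2)\approx1.144$ & \ref{th:generic}\\
\hline
\end{tabular}
\end{center}

For $k$-sparse vectors with $k\ge3$, the ratio is below $1.033$ by \cite[Theorem 3.3]{TAG}. Near-optimality of that quality therefore fails for general unions of subspaces, even finite ones.

\begin{itemize}
\item In Section~\ref{sec:sharp}, we show that the guarantee $\delta\beta$ is exact in the worst case, for every model and every projection with finite constant. The ratios above thus compare the algorithms themselves.

\item In Section~\ref{sec:general}, we treat all closed models. We find the largest possible value of $\bp$ under the constraint $\bs\le\beta$. The answer is exact for $\beta\ge2/\sqrt3$ and asymptotically exact as $\beta\to1$.

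\item In Section~\ref{sec:finite}, we treat finite unions of subspaces. When the pairwise intersections are trivial, we compute both constants. In that case the nearest point $p$, multiplied by $(1-\|z-p\|^2/\|p\|^2)_+$, is an optimal projection. This covers generic finite unions of subspaces of dimension at most $N/2$.

\item In Section~\ref{sec:sparse}, we construct optimal projections for sparsity $k$ and for rank $k$. In both cases $(\bs)^2=(3+\sqrt{5-4/k})/2$.
\end{itemize}

\subsection{Related work}

The closest work is \cite{TAG}. It proves that $\bp\le2$ and that optimal projections exist for closed homogeneous models. For sparsity $k\ge3$, it places $(\bs)^2$ between $(3+\sqrt{11/3})/2$ and $(3+\sqrt5)/2$, and shows that the supremum over $k$ is the latter value. Our lower bound in Section~\ref{sec:sparse} uses the test vector of \cite[Lemma 3.9]{TAG}, and for $k\geq3$ it can be read from that lemma. The matching projection is new. The constant $(1+\sqrt5)/2$ of hard thresholding also follows from the earlier bound of Shen and Li \cite{SL}.

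Restricted Lipschitz constants have since been used to train deep priors \cite{JTN}, and to analyze diffusion priors \cite{LT} and regularization by denoising \cite{TA}. The guarantees of \cite{LT} for low-rank Gaussian mixtures are stated in terms of $\bp$ for a finite union of subspaces. Theorem~\ref{th:generic} computes this number when the pairwise intersections are trivial. Projected gradient descent with the orthogonal projection on general nonconvex sets is analyzed under other hypotheses in \cite{Bl,ORS}.

Liu and Barber \cite{LB} optimize thresholding operators for a different criterion, the relative concavity. The idea of shrinking the retained entries in proportion to the largest discarded one appears there, as does the passage from vectors to matrices. The two criteria have different answers. When the output and target sparsities agree, hard thresholding is optimal for theirs, whereas it is never optimal for $\beta_\Sigma$.

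Several ingredients are classical. Lemma~\ref{lem:chord} is an inequality of the type that defines paraconvex sets \cite{Mi}. Lemma~\ref{lem:tree} rests on the Helly property of subtrees. The staircase in Theorem~\ref{th:finite} is a discrete version of the crinkled arc \cite{Ha}. The shrinkage in Theorem~\ref{th:generic} has the form of the nonnegative garrote \cite{Br}, with the distance to the model as its threshold.

\subsection{Notation and preliminaries}

We write $d(z,E)$ for the distance from $z$ to a set $E$, $\Pi_V$ for the orthogonal projector onto a linear subspace $V$, and $s_+=\max(s,0)$. Logarithms are natural. Matrices carry the Frobenius norm.

\begin{lemma}\label{lem:basic}
Every model satisfies $1\le\bs\le\bp\le2$, and the infimum defining $\bs$ is attained. The supremum defining $\bp$ is unchanged if $z$ is required to have a unique nearest point. In particular, every rule for breaking ties yields the constant $\bp$.
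\end{lemma}

\begin{proof}
A projection with finite constant fixes every point of $\Sigma$, so its constant is at least $1$. If $p$ is nearest to $z$ and $x\in\Sigma$, then $\|p-x\|\le\|p-z\|+\|z-x\|\le2\|z-x\|$.

Fix $z$. For $\beta>\bs$, the sets $\{u\in\Sigma:\|u-x\|\le\beta\|z-x\|\text{ for all }x\in\Sigma\}$ are nonempty, compact and nested. Choosing $P(z)$ in their intersection gives an optimal projection.

If $p$ is nearest to $z$, it is the unique nearest point to $z+s(p-z)$ for $0<s\le1$. Letting $s\to0$ proves the last claims.
\end{proof}

The next lemma tests a candidate $u=P(z)$ against a whole subspace. Its first formula is the subspace case of \cite[Lemma 3.3]{TAG}.

\begin{lemma}\label{lem:R}
For a linear subspace $V$ and $c>1$, let $R_c(u,z;V)=\max_{x\in V}\big(\|u-x\|^2-c\|z-x\|^2\big)$. Then
\begin{align}
R_c(u,z;V)&=\|u\|^2-c\|z\|^2+\frac{\|\Pi_V(cz-u)\|^2}{c-1}\label{eq:R1}\\
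&=\frac{c}{c-1}\|\Pi_V(z-u)\|^2+d(u,V)^2-c\,d(z,V)^2.\label{eq:R2}
\end{align}
\end{lemma}

\begin{proof}
The maximized function equals $\|u\|^2-c\|z\|^2+2\ip{cz-u}{x}-(c-1)\|x\|^2$, which gives \eqref{eq:R1}. For \eqref{eq:R2}, split $u$ and $z$ along $V\oplus V^\perp$. In an orthonormal basis of $V$, apply the scalar identity $a^2-cb^2+(cb-a)^2/(c-1)=c(b-a)^2/(c-1)$.
\end{proof}

\section{On the sharpness of the recovery guarantee}\label{sec:sharp}

Before optimizing $\beta_\Sigma(P)$, we check that it measures the true worst-case behavior of GPGD. This point is raised in \cite[Remark 2.2]{TAG}. We absorb the step size into $A$, so that $\mu=1$.

\begin{theorem}\label{th:sharp}
Let $\beta=\beta_\Sigma(P)$ be finite and let $0<\delta<1$. Consider all matrices $A$, with any number of rows, such that $\delta_\Sigma(A^TA)\le\delta$. Consider also all $\gt\in\Sigma$ and all $x_0\ne\gt$.
\begin{enumerate}
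\item The supremum of $\|x_1-\gt\|/\|x_0-\gt\|$ is $\delta\beta$.
\item If $\delta\beta>1$, one of these instances satisfies $x_n=x_0$ for all $n$ and $P(x_0)\ne\gt$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:error}, the ratio is at most $\delta\beta$. For $A=\sqrt{1-\delta}\,I$, it equals $\delta\|P(x_0)-\gt\|/\|x_0-\gt\|$. This proves the first claim.

If $\delta\beta>1$, there are $\gt\in\Sigma$ and $x_0$ with $0<\rho:=\|x_0-\gt\|/\|P(x_0)-\gt\|<\delta$. Let $H$ be the identity or a reflection such that $\rho H(P(x_0)-\gt)=x_0-\gt$. The matrix $I-\rho H$ is symmetric positive definite, and we take its square root as $A$. Then $\delta_\Sigma(A^TA)=\rho$, and \eqref{eq:error} gives $x_1=x_0$.
\end{proof}

Thus $1/\bp$ is the exact recovery threshold of GPGD with the orthogonal projection. Likewise $1/\bs$ is the best threshold among projections with finite constant.

\begin{remark}\label{rem:ric}
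The matrices in this proof are square. Appending zero coordinates to the signals and zero columns to $A$ makes them under-determined. The constant $\delta_\Sigma$ is stronger than the usual restricted isometry constant. If $\Sigma$ contains $0$ and the canonical basis, then $N-m\le\|I-A^TA\|^2\le N\delta_\Sigma(A^TA)^2$. All thresholds in this article refer to Definition~\ref{def:constants}. They should not be compared with those for the classical constant $\delta_{2k}$.
\end{remark}

\section{On the cost of the orthogonal projection for general models}\label{sec:general}

For $1\le\beta\le2$, define
\[
\Phi(\beta)=\sup\{\bp(\Sigma):\ \Sigma\text{ is a model in some }\bR^N\text{ and }\bs(\Sigma)\le\beta\}.
\]

\subsection{Three geometric lemmas}

The upper bounds come from one observation: a good projection forces the chords of $\Sigma$ to stay close to $\Sigma$.

\begin{lemma}\label{lem:chord}
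Let $\beta_\Sigma(P)\le\beta$ and $\alpha=\sqrt{\beta^2-1}$. For $x,x'\in\Sigma$, $t\in[0,1]$ and $z=(1-t)x+tx'$,
\[
\|P(z)-z\|\le\alpha\sqrt{t(1-t)}\,\|x-x'\| .
\]
\end{lemma}

\begin{proof}
With $u=P(z)$ and $\ell=\|x-x'\|$, we have
\[
\|u-z\|^2+t(1-t)\ell^2=(1-t)\|u-x\|^2+t\|u-x'\|^2\le\beta^2\big((1-t)t^2+t(1-t)^2\big)\ell^2 .
\]
The right side is $\beta^2t(1-t)\ell^2$.
\end{proof}

The lower bounds need models whose optimal constant can be computed.

\begin{definition}
A model $\Gamma$ is a \emph{monotone tree} if the following two conditions hold.
\begin{enumerate}
\item It is homeomorphic to a connected acyclic graph with finitely many edges, some of which may be half-lines. We write $[x,x']_\Gamma$ for the path from $x$ to $x'$ in $\Gamma$.
\item For all $x,x'\in\Gamma$, the distance $\|u-x\|$ is nondecreasing as $u$ moves from $x$ to $x'$ along this path.
\end{enumerate}
\end{definition}

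\begin{lemma}\label{lem:tree}
If $\Gamma$ is a monotone tree, then
\[
\bs(\Gamma)=\lambda:=\sup\left\{\frac{\|x-u\|+\|u-x'\|}{\|x-x'\|}\ :\ x\neq x'\text{ in }\Gamma,\ u\in[x,x']_\Gamma\right\}.
\]
\end{lemma}

\begin{proof}
Monotonicity gives $\lambda\le2$. Fix $z$. For $x\in\Gamma$, set $r_x=\lambda\|z-x\|$ and $K_x=\{u\in\Gamma:\|u-x\|\le r_x\}$. By monotonicity, $K_x$ is a compact subtree.

Any two of these sets meet. Indeed, if $r_x\ge\|x-x'\|$, then $x'\in K_x\cap K_{x'}$. Otherwise, choose $u\in[x,x']_\Gamma$ with $\|u-x\|=r_x$. Then $\|u-x'\|\le\lambda\|x-x'\|-r_x\le r_{x'}$ by the triangle inequality.

Finitely many pairwise intersecting subtrees of a tree have a common point. By compactness, so do all the $K_x$. Taking such a point as $P(z)$ gives $\bs\le\lambda$.

Conversely, let $u\in[x,x']_\Gamma$ differ from both endpoints, and let $\lambda_u$ be the corresponding ratio. There is a point $z$ on the straight segment from $x$ to $x'$ with
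\[
\|u-x\|=\lambda_u\|z-x\|,\qquad \|u-x'\|=\lambda_u\|z-x'\| .
\]
For any $v\in\Gamma$, the point $u$ lies on $[x,v]_\Gamma$ or on $[x',v]_\Gamma$. Hence $\|v-x\|\ge\lambda_u\|z-x\|$ or $\|v-x'\|\ge\lambda_u\|z-x'\|$. This gives $\bs\ge\lambda_u$.
\end{proof}

The third lemma turns such examples into unions of linear subspaces.

\begin{lemma}\label{lem:cone}
Let $\Gamma=\bigcup_i(\gamma_i+W_i)\subset\bR^n$ be a model, where the $W_i$ are linear subspaces and $\|\gamma_i\|\le M$. Assume that the union is finite or that all $W_i$ are zero. For $\varepsilon>0$, set
\[
\Sigma_\varepsilon=\bigcup_i\{(t,\varepsilon t\gamma_i+w):t\in\bR,\ w\in W_i\}\subset\bR^{1+n}.
\]
Then $\Sigma_\varepsilon$ is a closed union of subspaces, and
\[
\bs(\Sigma_\varepsilon)\le\bs(\Gamma)+3\varepsilon M,\qquad \liminf_{\varepsilon\to0}\bp(\Sigma_\varepsilon)\ge\bp(\Gamma).
\]
\end{lemma}

\begin{proof}
Closedness is clear for a finite union. In the other case it follows from the compactness of $\Gamma$. For $t\neq0$, the slice of $\Sigma_\varepsilon$ with first coordinate $t$ is $\varepsilon t\Gamma$.

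Let $Q$ be optimal for $\Gamma$, with constant $\beta\in[1,2]$. For $z=(t,\zeta)$ with $t\neq0$, set $P(z)=(t,\upsilon)$, where $\upsilon=\varepsilon t\,Q(\zeta/(\varepsilon t))$. Take $x=(s,\xi)\in\Sigma_\varepsilon$ with $\xi=\varepsilon s\gamma_i+w$, and let $\xi'=\varepsilon t\gamma_i+w$. Since $\xi'\in\varepsilon t\Gamma$,
\[
\|\upsilon-\xi\|\le\beta\|\zeta-\xi'\|+\|\xi'-\xi\|\le\beta\|\zeta-\xi\|+3\varepsilon M|t-s| .
\]
Therefore $\|P(z)-x\|\le(\beta+3\varepsilon M)\|z-x\|$. In particular $P(t,\zeta)$ stays bounded as $t\to0$. We let $P(0,\zeta)$ be one of its cluster points, and the inequality passes to the limit.

Now let $\zeta\in\bR^n$ have a unique nearest point $p\in\Gamma$, and let $x\in\Gamma\setminus\{\zeta\}$. Compare a nearest point to $(1,\varepsilon\zeta)$ in $\Sigma_\varepsilon$ with $(1,\varepsilon p)$. Its first coordinate $t_\varepsilon$ satisfies $|t_\varepsilon-1|\le\varepsilon\|p-\zeta\|$. For small $\varepsilon$, it thus has the form $(t_\varepsilon,\varepsilon t_\varepsilon p_\varepsilon)$, with $p_\varepsilon\in\Gamma$ and $\|t_\varepsilon p_\varepsilon-\zeta\|\le\|p-\zeta\|$. By uniqueness, $p_\varepsilon\to p$. Testing against $(1,\varepsilon x)$ gives
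\[
\bp(\Sigma_\varepsilon)\ge\frac{\|t_\varepsilon p_\varepsilon-x\|}{\|\zeta-x\|}\longrightarrow\frac{\|p-x\|}{\|\zeta-x\|}.
\]
Lemma~\ref{lem:basic} concludes the proof.
\end{proof}

\subsection{The sharp comparison}

\begin{theorem}[Cost of the orthogonal projection]\label{th:general}
We have
\[
\Phi(\beta)=\frac{4\sqrt{\beta^2-1}}{\beta^2}\quad\text{for }\frac2{\sqrt3}\le\beta\le\sqrt2,
\qquad
\Phi(\beta)=2\quad\text{for }\sqrt2\le\beta\le2 .
\]
Moreover, every model satisfies
\begin{equation}\label{eq:main}
\bp(\Sigma)\le\frac{8}{3\sqrt3}\,\bs(\Sigma).
\end{equation}
Equality holds for a circular arc. The constant cannot be lowered for closed unions of lines through the origin in $\bR^3$.
\end{theorem}

\begin{proof}
\textbf{Upper bound.} Suppose $\bs(\Sigma)\le\beta$, and set $\alpha=\sqrt{\beta^2-1}$. Points $z\in\Sigma$ contribute the ratio $1$ to $\bp$, so consider $z\notin\Sigma$. After a translation and a dilation, $z=0$ and its nearest point $p$ has norm $1$. The open unit ball then misses $\Sigma$.

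Take $x\in\Sigma\setminus\{p\}$, and let $r=\|x\|\ge1$. Write $\|p-x\|=(1+r)\sin a$ with $0<a\le\pi/2$. Set $\rho=r^{-1/2}$ and $q=1+\rho^2\le2$. The ratio to be bounded is
\[
b=\frac{\|p-x\|}{\|x\|}=q\sin a .
\]

Consider the point $z'=(1-t)p+tx$ with $t=1/(1+r)$. We have
\[
t(1-t)\|p-x\|^2=r\sin^2a,\qquad \|z'\|^2=(1-t)+tr^2-r\sin^2a=r\cos^2a .
\]
By Lemma~\ref{lem:chord}, some point of $\Sigma$ lies within $\alpha\sqrt r\sin a$ of $z'$. Its norm is at least $1$, so
\[
\rho\le\cos a+\alpha\sin a .
\]
If $\rho\ge\cos a$, this and $2\rho\le q$ give
\[
\beta^2\sin^2a\ge\sin^2a+(\rho-\cos a)^2=q-2\rho\cos a\ge q(1-\cos a).
\]
Hence $q\le\beta^2(1+\cos a)$. If $\rho<\cos a$, the same bound holds because $q<1+\cos a$. In all cases,
\begin{equation}\label{eq:twobounds}
b\le\min\big\{2\sin a,\ \beta^2(1+\cos a)\sin a\big\}.
\end{equation}
The function $(1+\cos a)\sin a$ has maximum $3\sqrt3/4$ at $a=\pi/3$, and it decreases on $[\pi/3,\pi/2]$. In particular,
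\begin{equation}\label{eq:crude}
\Phi(\beta)\le\frac{3\sqrt3}{4}\,\beta^2 .
\end{equation}

For $2/\sqrt3\le\beta\le\sqrt2$, write $\beta=1/\cos(a_0/2)$ with $\pi/3\le a_0\le\pi/2$. The two terms in \eqref{eq:twobounds} agree at $a=a_0$. We use the first for $a\le a_0$ and the second for $a\ge a_0$. This gives
\[
\Phi(\beta)\le2\sin a_0=\frac{4\sqrt{\beta^2-1}}{\beta^2}.
\]

\textbf{Lower bound.} Let $\Gamma$ be an arc of the unit circle with total angle $2a_0\le\pi$. It is a monotone tree. If $u$ divides a subarc into pieces with angles $2s$ and $2s'$, the ratio in Lemma~\ref{lem:tree} is
\[
\frac{\sin s+\sin s'}{\sin(s+s')}=\frac{\cos((s-s')/2)}{\cos((s+s')/2)} .
\]
Thus $\bs(\Gamma)=1/\cos(a_0/2)$. Both endpoints of the arc are nearest to the center, so $\bp(\Gamma)\ge2\sin a_0$. This proves the first formula for $\Phi$. The second follows from the case $a_0=\pi/2$ and the bound $\bp\le2$.

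\textbf{The ratio.} For $\beta\le2/\sqrt3$, inequality \eqref{eq:crude} gives $\Phi(\beta)/\beta\le3/2$. For $\beta\ge\sqrt2$, the ratio is at most $\sqrt2$. In between, it equals $4\sqrt{\beta^2-1}/\beta^3$, whose maximum is $8/(3\sqrt3)$, reached at $\beta^2=3/2$. The corresponding arc gives equality in \eqref{eq:main}. Lemma~\ref{lem:cone} turns it into unions of lines in $\bR^3$ whose ratios tend to the same value.
\end{proof}

For the extremal arc, $\bs=\sqrt{3/2}$ and $\bp=4\sqrt2/3$. By Theorem~\ref{th:sharp}, the recovery threshold is about $0.816$ for an optimal projection and about $0.530$ for the orthogonal one.

\begin{remark}
An optimal projection onto the arc can be drawn explicitly. Let $o$ be the point of the circle opposite to the midpoint of $\Gamma$. Send $z$ to its nearest point $z'$ in the convex hull of $\Gamma$. Then follow the ray from $o$ through $z'$ until it meets $\Gamma$, at a point $u$. For $x\in\Gamma$, the altitude formula in the inscribed triangle $oux$ gives
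\[
\|z-x\|\ge\|z'-x\|\ge d\big(x,\mathrm{line}(o,u)\big)=\tfrac12\|u-x\|\,\|o-x\|\ge\cos(a_0/2)\,\|u-x\| .
\]
\end{remark}

\subsection{Models with optimal constant close to one}

When $\bs$ is close to $1$, the meaningful quantities are the excesses $\bs-1$ and $\bp-1$. Their ratio is unbounded, because a model can bend slightly at many successive scales.

\begin{theorem}\label{th:convex}
As $\varepsilon\to0^+$,
\[
\Phi(1+\varepsilon)=1+(C_0+o(1))\,\varepsilon\log^2\frac1\varepsilon,
\qquad
C_0=\min_{0<t<1}\frac{1-t}{t\log^2t}\approx1.544 .
\]
\end{theorem}

\begin{proof}
\textbf{Upper bound.} Let $\beta_\Sigma(P)\le\beta=1+\varepsilon$ and $\alpha=\sqrt{\beta^2-1}$. Let $t$ attain the minimum that defines $C_0$, and set
\[
J=\left\lceil\frac{\log(1/\varepsilon)}{\log(1/t)}\right\rceil,\qquad \psi=J\beta^J\alpha\sqrt{\frac{1-t}{t}} .
\]
Consider $z\notin\Sigma$. After a translation and a dilation, its nearest point is $0$ and $\|z\|=1$. Then $\ip{v}{z}\le\|v\|^2/2$ for every $v\in\Sigma$.

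Take $x\in\Sigma$ with norm $L$. Define $v_0=x$ and $v_{j+1}=P(tv_j)$. Since $0\in\Sigma$, we have $\|v_j\|\le(\beta t)^jL$. Lemma~\ref{lem:chord}, applied to the chord from $0$ to $v_j$, gives
\[
t^{-j}\ip{v_j}{z}\le t^{-j-1}\ip{v_{j+1}}{z}+\alpha\sqrt{\frac{1-t}t}\,\beta^jL .
\]
Summing over $0\le j<J$ and using $t^J\le\varepsilon$, we obtain
\[
\ip xz\le\tfrac12t^{-J}\|v_J\|^2+\psi L\le\tfrac12\beta^{2J}\varepsilon L^2+\psi L .
\]
Consequently,
\[
\|z-x\|^2\ge(1-\beta^{2J}\varepsilon)L^2-2\psi L+1\ge(1-\beta^{2J}\varepsilon-\psi^2)L^2 .
\]
Here $\beta^J\to1$ and $\psi^2=(2C_0+o(1))\,\varepsilon\log^2(1/\varepsilon)$. These quantities do not depend on $\Sigma$, so the upper bound follows.

\textbf{Lower bound.} For small $\kappa>0$, let $\Gamma\subset\bR^2$ be the graph of
\[
f(s)=\kappa\big(s\log(s/\kappa)-s+\kappa\big),\qquad\kappa\le s\le1/\kappa .
\]
Its slope $f'(s)=\kappa\log(s/\kappa)$ lies in $[0,\omega]$, where $\omega=2\kappa\log(1/\kappa)$. Both coordinates are monotone along $\Gamma$, so it is a monotone tree.

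Take three points $x,u,x'$ of $\Gamma$, ordered by increasing abscissa. Suppose the abscissa of $u$ divides the interval in the proportion $\tau:1-\tau$. The slopes of the two chords are averages of $f'$. After rescaling the interval to $[r,r+1]$ with $r>0$, their difference is
\[
\kappa\left(\frac1{1-\tau}\int_\tau^1\log(r+s)\,ds-\frac1\tau\int_0^\tau\log(r+s)\,ds\right).
\]
For $s'>s$, the difference $\log(r+s')-\log(r+s)$ decreases with $r$. The expression is therefore at most its value at $r=0$, which is $\kappa\log(1/\tau)/(1-\tau)$. This also bounds the angle $\Delta$ between the two chords.

The lengths $\ell_1,\ell_2$ of the chords satisfy $\ell_1\ell_2/(\ell_1+\ell_2)^2\le(1+\omega^2)\tau(1-\tau)$. The law of cosines now gives
\[
\frac{\|x-x'\|^2}{(\ell_1+\ell_2)^2}\ge1-\frac{\ell_1\ell_2}{(\ell_1+\ell_2)^2}\,\Delta^2\ge1-(1+\omega^2)\frac{\kappa^2}{C_0}.
\]
By Lemma~\ref{lem:tree}, $\bs(\Gamma)\le1+(1+o(1))\kappa^2/(2C_0)$.

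Since $f(\kappa)=f'(\kappa)=0$ and $f''\le1$, we have $f(s)\le(s-\kappa)^2/2$. Thus $p=(\kappa,0)$ is nearest to $z=(\kappa,1)$. At $s=\kappa+1/\omega$, we have $f(s)=1+o(1)$. Testing against this point of $\Gamma$ gives
\[
\bp(\Gamma)^2\ge\frac{\omega^{-2}+f(s)^2}{\omega^{-2}+(f(s)-1)^2}=1+(1+o(1))\,\omega^2 .
\]

Fix $0<\nu<1$ and choose $\kappa^2=2\nu C_0\varepsilon$. For small $\varepsilon$, we get $\bs(\Gamma)\le1+\varepsilon$ and $\bp(\Gamma)\ge1+(\nu C_0+o(1))\,\varepsilon\log^2(1/\varepsilon)$. Letting $\nu\to1$ completes the proof.
\end{proof}

\section{On optimal projections for finite unions of subspaces}\label{sec:finite}

\subsection{Arbitrary finite unions}

The extremal examples of Theorem~\ref{th:general} use infinitely many lines. For finite unions, the optimal constant cannot lie strictly between $1$ and $\sqrt2$, and this limits the loss.

\begin{theorem}\label{th:finite}
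If $\Sigma$ is a finite union of linear subspaces and is not itself a subspace, then $\bs(\Sigma)\ge\sqrt2$. The supremum of $\bp/\bs$ over finite unions of subspaces is $\sqrt2$, and it is approached by unions of planes.
\end{theorem}

\begin{proof}
\textbf{Lower bound on $\bs$.} Write $\Sigma=V_1\cup\dots\cup V_K$ with $K\geq2$, where no $V_i$ is contained in another. Among the intersections $V_i\cap V_j$ with $i\ne j$, let $W$ have the largest dimension. Set $\mathcal J=\{i:W\subset V_i\}$, and let $U_i=V_i\cap W^\perp$ for $i\in\mathcal J$. These subspaces are nonzero. They meet pairwise only at $0$, by the choice of $W$.

Let $\theta\in(0,\pi/2]$ be the least angle between unit vectors taken in two different $U_i$. After renumbering, it is attained by $v_1\in U_1$ and $v_2\in U_2$.

Finitely many proper subspaces cannot cover $W$. After scaling, we can therefore find $w\in W$ with $d(w,V_j)\ge2$ for every $j\notin\mathcal J$. Set $x_i=w+v_i$ for $i=1,2$, and $z=(x_1+x_2)/2$. Then $\|z-x_i\|=\sin(\theta/2)$.

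Let $u\in V_j$ be any candidate for $P(z)$, and choose $i\in\{1,2\}$ with $i\ne j$. If $j\notin\mathcal J$, then $\|u-x_i\|\ge1$. If $j\in\mathcal J$, then $\|u-x_i\|\ge d(v_i,U_j)\ge\sin\theta$. Hence
\begin{equation}\label{eq:angle}
\bs(\Sigma)\ge\frac{\sin\theta}{\sin(\theta/2)}=2\cos\frac\theta2\ge\sqrt2 .
\end{equation}
Since $\bp\le2$, the ratio is at most $\sqrt2$. For a single subspace, both constants equal $1$.

\textbf{Sharpness.} For $n\ge2$, consider in $\bR^n$ the lines
\[
L_j=e_1+\dots+e_{j-1}+\bR e_j,\qquad1\le j\le n .
\]
Their union $\Gamma_n$ consists of the step signals $(1,\dots,1,t,0,\dots,0)$, with a free value at the edge. Consecutive lines meet in one point, and all other pairs are disjoint.

Every coordinate is monotone along a path of $\Gamma_n$. Hence $\Gamma_n$ is a monotone tree, and $\ip{u-x}{x'-u}\ge0$ for $u\in[x,x']_{\Gamma_n}$. It follows that
\[
(\|x-u\|+\|u-x'\|)^2\le2\big(\|x-u\|^2+\|u-x'\|^2\big)\le2\|x-x'\|^2 .
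\]
Lemma~\ref{lem:tree} gives $\bs(\Gamma_n)\le\sqrt2$.

The point $z=(\frac12,\dots,\frac12)$ is at distance $\sqrt{n-1}/2$ from each line. Both $p=(\frac12,0,\dots,0)$ and $x=(1,\dots,1,\frac12)$ are nearest to it, and $\|p-x\|^2=n-\frac32$. Thus
\[
\bp(\Gamma_n)^2\ge\frac{4n-6}{n-1}\longrightarrow4 .
\]
Lemma~\ref{lem:cone} transforms $\Gamma_n$ into a union of $n$ planes in $\bR^{n+1}$. We let $\varepsilon\to0$, and then $n\to\infty$.
\end{proof}

\subsection{An optimal projection for trivial pairwise intersections}

In this subsection, $\Sigma=V_1\cup\dots\cup V_K$ with $K\ge2$, where the $V_i$ are nonzero subspaces and $V_i\cap V_j=\{0\}$ for $i\neq j$. Let $\theta\in(0,\pi/2]$ be the least angle between unit vectors taken in two different $V_i$. The next lemma reduces the analysis of a shrunken nearest point to one inequality in a plane.

\begin{lemma}\label{lem:plane}
Let $z\notin\Sigma$ have a nearest point $p\neq0$. Define $\varphi\in(0,\pi/2)$ and $T,\chi,C,S$ by
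\[
T=\tan\varphi=\frac{\|z-p\|}{\|p\|},\qquad\chi=\max(\theta,2\varphi),\qquad C=\cos\chi,\qquad S=\sin\chi .
\]
Let $c\ge2$ and $t\in[0,1]$ satisfy $1-t\le T$ and
\begin{equation}\label{eq:plane}
\frac{c}{c-1}\big((1-t)C+TS\big)^2+t^2S^2\le c\,(S-TC)^2 .
\end{equation}
Then $\|tp-x\|^2\le c\|z-x\|^2$ for every $x\in\Sigma$.
\end{lemma}

\begin{proof}
Scale so that $\|p\|=1$, and assume $p\in V_1$. Then $z=p+Tn$ for a unit vector $n\perp V_1$. Set $u=tp$. By \eqref{eq:R2},
\[
R_c(u,z;V_1)=\frac c{c-1}(1-t)^2-cT^2\le0 .
\]

Let $w_\chi=Cp+Sn$. By \eqref{eq:R2} again, hypothesis \eqref{eq:plane} says exactly that $R_c(u,z;\bR w_\chi)\le0$. We claim that every unit vector $w\in V_j$ with $j\neq1$ satisfies
\begin{equation}\label{eq:compare}
\ip{w}{cz-u}\le\ip{w_\chi}{cz-u}.
\end{equation}
Applying this to $w$ and $-w$, and using \eqref{eq:R1}, we get $R_c(u,z;\bR w)\le0$. The lemma follows.

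To prove the claim, let $\omega\in[\theta,\pi]$ be the angle between $w$ and $p$.
\begin{itemize}
\item Suppose $\omega\le2\varphi$, so that $\chi=2\varphi$. Since $p$ is nearest to $z$, we have $\ip wz\le1=\ip{w_\chi}{z}$. Also $\ip wp\ge C$. These two inequalities give \eqref{eq:compare}.

\item Suppose $\omega>2\varphi$, so that $\omega\ge\chi$. Then $\ip{w}{cz-u}\le g(\omega)$, where $g(\omega)=(c-t)\cos\omega+cT\sin\omega$. This sinusoid peaks at the positive angle $\arctan(cT/(c-t))\le\arctan(2T)\le2\varphi$. It therefore decreases on $[2\varphi,\pi]$, and $g(\omega)\le g(\chi)$. This is \eqref{eq:compare}.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}[Optimal projection for trivial pairwise intersections]\label{th:generic}
For a union $\Sigma$ as above,
\[
\bs(\Sigma)=2\cos\frac\theta2,\qquad\bp(\Sigma)=\frac{1+\sqrt{5+4\cos\theta}}2 .
\]
An optimal projection is
\begin{equation}\label{eq:garrote}
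P^\star(z)=\left(1-\frac{\|z-p\|^2}{\|p\|^2}\right)_+p ,
\end{equation}
where $p$ is any nearest point to $z$, and $P^\star(z)=0$ if $p=0$. Moreover,
\[
1<\frac{\bp(\Sigma)}{\bs(\Sigma)}\le\frac{1+\sqrt5}{2\sqrt2},
\]
with equality on the right exactly when the $V_i$ are mutually orthogonal.
\end{theorem}

\begin{proof}
\textbf{The optimal constant.} The lower bound is \eqref{eq:angle} with $W=\{0\}$. We show that $P^\star$ attains it. The case $z\in\Sigma$ is immediate.

Suppose $z\notin\Sigma$ and $\|z-p\|\ge\|p\|$. Then $P^\star(z)=0$, and every line of $\Sigma$ makes an angle of at least $\pi/4$ with $z$. Hence $\|z-x\|\ge d(x,\bR z)\ge\|x\|/\sqrt2$ for all $x\in\Sigma$, which is enough.

In the remaining case $0<T<1$, so $\chi\le\pi/2$. We apply Lemma~\ref{lem:plane} with $t=1-T^2$ and $c=2+2C$. Note that $1-t\le T$ and $2\le c\le4\cos^2(\theta/2)$. Let $T_0=\tan(\chi/2)\ge T$. Then
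\[
T_0^2=\frac4c-1,\qquad S=\frac c2\,T_0,\qquad S+TC\le(c-1)T_0,\qquad S-TC\ge T_0 .
\]
We have $(1-t)C+TS=T(S+TC)$. After division by $cT_0^2$, inequality \eqref{eq:plane} therefore follows from
\[
(c-1)T^2+\frac c4(1-T^2)^2\le1 .
\]
The left side is convex in $T^2$. At $T=0$ it equals $c/4\le1$. At $T=T_0$ it equals $\big((c-1)(4-c)+(c-2)^2\big)/c=1$. So it is at most $1$ in between.

\textbf{The orthogonal projection.} Let $b=(1+\sqrt{5+4\cos\theta})/2$, so that $b^2-b=1+\cos\theta$. If $z\in\Sigma$ or $p=0$, then $\|p-x\|\le\|z-x\|$ for all $x\in\Sigma$. Otherwise we use Lemma~\ref{lem:plane} with $t=1$.

When $T=\tan(\chi/2)$, we have $S-TC=T$ and $S=(1+C)T$. For any $c>1$, inequality \eqref{eq:plane} then reads
\begin{equation}\label{eq:orth}
\frac{c}{c-1}(1-C^2)+(1+C)^2\le c,\qquad\text{that is,}\qquad(c-1-C)^2\ge c .
\end{equation}
This holds for $c=b^2>2$, because $C\le\cos\theta$. When $T<\tan(\chi/2)$, we have $\chi=\theta$ and $C\ge0$. On $[0,\tan(\theta/2)]$, the left side of \eqref{eq:plane} is nondecreasing in $T$ and the right side is nonincreasing. The inequality therefore still holds, and $\bp\le b$.

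Conversely, let the unit vectors $v_1\in V_1$ and $v_2\in V_2$ attain the angle $\theta$. Take $z$ on their bisector with $\ip{z}{v_1}=1$. Every unit vector of $\Sigma$ makes an angle of at least $\theta$ with $v_1$ or with $v_2$, hence of at least $\theta/2$ with $z$. So $v_1$ is nearest to $z$, and $w_\chi=v_2$ in the proof of Lemma~\ref{lem:plane}. For $c$ slightly below $b^2$, inequality \eqref{eq:orth} fails with $C=\cos\theta$. This means that $R_c(v_1,z;\bR v_2)>0$, and so $\bp=b$.

\textbf{The ratio.} With $\beta=2\cos(\theta/2)\in[\sqrt2,2)$, we have $b/\beta=\big(\beta^{-1}+\sqrt{\beta^{-2}+2}\big)/2$. This function is strictly decreasing. It equals $(1+\sqrt5)/(2\sqrt2)$ at $\beta=\sqrt2$ and $1$ at $\beta=2$.
\end{proof}

Formula \eqref{eq:garrote} involves neither $\theta$ nor the dimensions of the subspaces. It costs one orthogonal projection and two norms.

\section{Application to sparse and low-rank recovery}\label{sec:sparse}

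Let $\Sigma_k\subset\bR^N$ be the set of vectors with at most $k$ nonzero entries, where $1\le k<N$. For $k\ge2$ its subspaces intersect, so Theorem~\ref{th:generic} does not apply. Set
\[
c_k=\frac{3+\sqrt{5-4/k}}2,\qquad\eta_k=\frac{c_k-1}{kc_k-1}.
\]
Given $z$, let $S_0$ index $k$ entries of largest magnitude, and let $\tau=\max_{i\notin S_0}|z_i|$. Define
\begin{equation}\label{eq:Pk}
P_k(z)_i=\begin{cases}z_i-\eta_k\,\tau\,\mathrm{sign}(z_i)&\text{if }i\in S_0,\\0&\text{otherwise.}\end{cases}
\end{equation}

\begin{theorem}[Optimal thresholding]\label{th:sparse}
For $1\le k<N$, we have $\bs(\Sigma_k)=\beta_{\Sigma_k}(P_k)=\sqrt{c_k}$.
\end{theorem}

\begin{proof}
For $c>1$ and $s\in\bR$, let
\[
h_c(s)=\frac c{c-1}\big((k-1)s^2+1\big)+(1-s)^2-c .
\]
This quadratic is minimized at $s=(c-1)/(kc-1)$, and
\begin{equation}\label{eq:h}
\min_sh_c(s)=-\frac{c\,(kc^2-3kc+k+1)}{(kc-1)(c-1)} .
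\end{equation}
The minimum is positive for $1<c<c_k$ and vanishes at $c=c_k$. We write $\bR^S$ for the subspace of vectors supported in $S$.

\textbf{Lower bound.} Let $z$ be the indicator vector of $\{1,\dots,k+1\}$, and let $u\in\Sigma_k$. By symmetry we may assume $u_{k+1}=0$. For $1\le i\le k$, let $S_i=\{1,\dots,k+1\}\setminus\{i\}$. By \eqref{eq:R2},
\[
R_c(u,z;\bR^{S_i})\ge\frac c{c-1}\Big(1+\sum_{l\le k,\ l\ne i}(1-u_l)^2\Big)+u_i^2-c .
\]
The average of the right side over $i$ is $\frac1k\sum_{l\le k}h_c(1-u_l)$. It is positive for $1<c<c_k$. Hence $\bs(\Sigma_k)^2\ge c_k$.

\textbf{Upper bound.} Let $c=c_k\ge2$ and $\eta=\eta_k\le1/k$. Fix any $z$, and let $u=P_k(z)$. Take a support $S$ of size $k$, and set $j=|S\setminus S_0|=|S_0\setminus S|$. By \eqref{eq:R2},
\[
R_c(u,z;\bR^S)=\frac c{c-1}\Big((k-j)\eta^2\tau^2+\sum_{i\in S\setminus S_0}z_i^2\Big)+\sum_{i\in S_0\setminus S}(u_i^2-cz_i^2)-c\sum_{i\notin S\cup S_0}z_i^2 .
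\]
If $j=0$, the last sum is at least $\tau^2$. The expression is then nonpositive, because $k\eta^2\le1\le c-1$.

Now let $j\ge1$. The function $s\mapsto(s-\eta\tau)^2-cs^2$ is nonincreasing for $s\ge\tau$. Hence $u_i^2-cz_i^2\le\tau^2((1-\eta)^2-c)$ for $i\in S_0$. Also $|z_i|\le\tau$ for $i\notin S_0$. Therefore $R_c(u,z;\bR^S)\le\tau^2F(j)$, where
\[
F(j)=\frac c{c-1}\big((k-j)\eta^2+j\big)+j\big((1-\eta)^2-c\big).
\]
The function $F$ is affine, with $F(0)\ge0$ and $F(1)=h_c(\eta)=0$ by \eqref{eq:h}. Thus $F(j)\le0$ for all $j\ge1$.
\end{proof}

On the test vector above, hard thresholding gives $R_c(u,z;\bR^{S_i})=h_c(0)$. This is positive for $1<c<(3+\sqrt5)/2$. Since $c_k<(3+\sqrt5)/2$, hard thresholding is not optimal for any $k$.

\begin{theorem}[Optimal singular value thresholding]\label{th:rank}
Let $\mathcal M_k$ be the set of real $n_1\times n_2$ matrices of rank at most $k$, where $1\le k<\min(n_1,n_2)$. Then $\bs(\mathcal M_k)=\sqrt{c_k}$. An optimal projection applies $P_k$ to the singular values in a singular value decomposition.
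\end{theorem}

\begin{proof}
Let $\|v\|_{(k)}$ be the Euclidean norm of the $k$ entries of $v$ of largest magnitude. Let $\sigma(X)$ be the vector of singular values of $X$, in nonincreasing order. We maximize \eqref{eq:R1} over the lines of each model, using the Eckart--Young theorem for matrices. For $c>1$, this gives
\begin{align*}
G_c(u,z)&:=\max_{x\in\Sigma_k}\big(\|u-x\|^2-c\|z-x\|^2\big)=\|u\|^2-c\|z\|^2+\frac{\|cz-u\|_{(k)}^2}{c-1},\\
\mathcal G_c(U,Z)&:=\max_{X\in\mathcal M_k}\big(\|U-X\|^2-c\|Z-X\|^2\big)=\|U\|^2-c\|Z\|^2+\frac{\|\sigma(cZ-U)\|_{(k)}^2}{c-1}.
\end{align*}

Let $Z=V\,\mathrm{diag}(z)\,W^T$ be a singular value decomposition, and let $U=V\,\mathrm{diag}(P_k(z))\,W^T$. Then $\mathcal G_{c_k}(U,Z)=G_{c_k}(P_k(z),z)\le0$ by Theorem~\ref{th:sparse}. This proves the upper bound.

Mirsky's theorem \cite{Mir} states that $g(\sigma(X)-\sigma(Y))\le g(\sigma(X-Y))$ for every norm $g$ that is invariant under permutations and sign changes. With $g=\|\cdot\|_{(k)}$, it gives
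\[
\mathcal G_c(U,Z)\ge G_c(\sigma(U),\sigma(Z)).
\]
Choose $Z$ with $k+1$ singular values equal to $1$ and the others equal to $0$. For every $U\in\mathcal M_k$, the vector $\sigma(U)$ is $k$-sparse. By the lower bound in Theorem~\ref{th:sparse}, the right side is positive for $1<c<c_k$.
\end{proof}

\section{Conclusion}

We have determined the worst-case loss of the orthogonal projection in generalized projected gradient descent. It is a factor $8/(3\sqrt3)$ for closed models and for closed unions of subspaces, and a factor $\sqrt2$ for finite unions. The latter is approached by a simple model of step signals. For finite unions with trivial pairwise intersections, for sparse vectors and for low-rank matrices, an explicit shrinkage of the nearest point is optimal.

These statements concern noiseless measurements, the iteration \eqref{eq:gpgd} and the strong restricted isometry constant discussed in Remark~\ref{rem:ric}. The inequality \eqref{eq:main} and the bound $\bp\le\sqrt2\,\bs$ for finite unions also hold in $\mathbb C^N\simeq\bR^{2N}$, but our extremal examples use real subspaces. We have not determined $\Phi$ on the interval $(1,2/\sqrt3)$, apart from the bound \eqref{eq:crude} and the asymptotics of Theorem~\ref{th:convex}. It would also be interesting to test whether the shrinkage \eqref{eq:garrote} improves learned projections, whose models need not satisfy the hypothesis of Theorem~\ref{th:generic}.

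\end{document}
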